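# The Parallel Time of Parametric Shortest Paths in Fixed Dimension, under a Sequentiality Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose the edge weights of an acyclic graph are affine functions of $d$ parameters. The length of a shortest path is then a concave function $g:R^d\to R$. Cohen and Megiddo showed that for fixed $d$ such a function can be maximized in polylogarithmic parallel time, with an exponent that grows with $d$. We give evidence that this growth is unavoidable, even for algorithms that see the whole graph and may operate on the bits of its weights.

We show that for inputs of length $N$, threshold circuits of polynomial size and depth $O(\log^{d+1}N)$ decide whether $g$ takes a nonnegative value. Our main result is that depth $\Omega((\log N/\log\log N)^{d+1})$ is necessary, under a hypothesis introduced here. The hypothesis says that some computations which are easy to rewind cannot be sped up by more than a constant factor using mildly exponential hardware. We prove that it holds relative to a random oracle. Under the same hypothesis we determine the tradeoff between size and depth up to a power of $\log\log N$. The conditional lower bound also applies to parametric minimum cycles, zero cycles in periodic graphs, and flows with a fixed number of side constraints.

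## 1 Introduction

A *parametric shortest path problem* is given by an acyclic graph whose edge weights are affine functions of $\lambda\in R^d$. The goal is to maximize the distance $g(\lambda)$ from the source to the sink. This is the Lagrangian dual of routing one unit of flow subject to $d$ side constraints. We study its parallel complexity when $d$ is fixed.

Cohen and Megiddo [11, 12] and Norton, Plotkin, and Tardos [18] showed how to turn an algorithm that evaluates a concave function into one that maximizes it. If the evaluation has $r$ phases, with $C_i$ comparisons in phase $i$, then the maximization has $O(r(\sum_i\lceil\log C_i\rceil)^d)$ phases [11, Section 7]. For shortest paths this is $O(\log^{2d+1}N)$. Refinements of the search technique were given in [1]. Thus the problem is in NC for every $d$, but the bound climbs the NC hierarchy as $d$ grows.

There are reasons to suspect that the exponent is an artifact of the method. An explicit linear program in fixed dimension can be solved almost surely in constant parallel time [2]. Our problem is also a linear program of polynomial size, so by the recent strongly polynomial algorithms (see [15]) its sequential exponent does not depend on $d$.

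We show that, under Hypothesis 2.3 below with $\alpha=1$, the parallel exponent is exactly $d+1$. The $d$-parameter problem then lies in $\mathrm{TC}^{d+1}$ but not in $\mathrm{TC}^d$. A much weaker form of the hypothesis already implies that no level of NC contains the problem for all $d$. The upper bound and the reduction behind the lower bound are unconditional. An unconditional lower bound would prove that the NC hierarchy does not collapse.

The closest earlier lower bound known to us is that of Mulmuley and Shah [17]. They showed that shortest paths require $\Omega(\log N)$ time on polynomially many processors without bit operations. Their proof uses Carstensen's graphs with quasipolynomially many breakpoints [7] (see also [13]). Our way of reading digits from a parameter descends from those graphs, where a vertex records only a sum of digits. We combine it with Barrington's theorem [3], and we treat the sum as borrowed memory in the spirit of [6]. The placement of checkpoints is related to Bennett's [4]. Sequentiality assumptions are common in cryptography [5, 16] and have been used for depth lower bounds in Hamiltonian simulation [9]. Hidden computation paths were embedded in nonconvex local search in [14].

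The main idea is as follows. We write the states of a long computation into the binary expansions of the coordinates of a maximizer. To read a state, a path must first subtract everything that precedes it in the same coordinate. This leads to nested reads, and the nesting that fits in our graphs is about $\log N$ deep. When the computation can be rewound, however, one state stored in a second coordinate accounts for a long prefix of the first. Each additional coordinate therefore multiplies the length of the computation by about $\log N$.

Section 2 contains the definitions and the results, and Section 3 proves the upper bound. Section 4 distributes a computation among the $d$ coordinates. The graph is constructed in Section 5, and Sections 6 and 7 establish its correctness and size. Section 8 presents the evidence for the hypothesis. Section 9 treats other parametric problems.

## 2 Preliminaries

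Throughout, $d\ge1$ is fixed, and implicit constants may depend on it. Logarithms are to base 2.

A *circuit* consists of AND, OR, NOT, and majority gates of unbounded fan-in. Its inputs are variables, negated variables, and constants. Its *size* is the number of wires. The class $\mathrm{TC}^k$ consists of the problems with (nonuniform) circuits of polynomial size and depth $O(\log^kN)$. For the corresponding bounded fan-in classes, $\mathrm{NC}^k\subseteq\mathrm{TC}^k\subseteq\mathrm{NC}^{k+1}$. Integers can be added, multiplied, and compared in constant depth and polynomial size [8].

A *formula* uses binary AND and OR gates and negations, and its size is its number of leaves. A *projection* is a map between bit strings in which each output bit depends on at most one input bit. Composing a circuit with a projection increases neither its size nor its depth.

**Problem 2.1** [$\mathrm{PSP}_d$] The input is an acyclic graph without parallel edges, with a source and a sink reachable from it. Each edge has a weight, which is an affine function of $\lambda\in R^d$ with integer coefficients. Let $g(\lambda)$ be the minimum weight of a source-sink path. Decide whether $g(\lambda)\ge0$ for some $\lambda$.

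The graph is encoded as a list of edges with coefficients in binary, and padding is allowed. We denote the length of the encoding by $N$. We identify a path $\pi$ with its weight $\pi(\lambda)$.

**Definition 2.2** A *rewindable $(S,T,B)$-process*, where $B\ge2$, consists of a set $Z$ of bit strings of equal length and, for each $z\in Z$, a sequence of *states* $k_0,\ldots,k_T\in\{0,1\}^S$, such that:

i. The state $k_0$ consists of the first $S$ bits of $z$.

ii. For all $t,t'\in\{0,\ldots,T\}$ with $t'\le t+1$, each bit of $k_{t'}$ is given by a formula of size at most $B$ in the bits of $z$ and $k_t$. The same formula serves for all $z\in Z$.

The *outcome* is the first bit of $k_T$. A circuit *computes the outcome* if it does so for every $z\in Z$.

In words, it is cheap to go one step forward or any number of steps back.

**Hypothesis 2.3** [$H(\alpha)$, where $0<\alpha\le1$] There are constants $a,\delta>0$ with the following property. For every fixed $e$, all sufficiently large $S$, and all $1\le T\le S^e$, there is a rewindable $(S,T,S^a)$-process whose outcome is not computed by any circuit of size at most $2^{\delta S}$ and depth less than $\delta T^\alpha$.

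This differs from the usual assumption that function iteration is sequential, because the process is also required to be rewindable. A candidate process is described in Section 8.

**Theorem 2.4** *For every integer $1\le b\le\log N$, the problem $\mathrm{PSP}_d$ has circuits of size $N^{O(b)}$ and depth $O(b^{-d}\log^{d+1}N)$.*

**Theorem 2.5** *Let $m,r\ge1$ and $1\le w\le S$ be integers, and consider a rewindable $(S,mr^d,B)$-process. There is a projection that maps each $z\in Z$ to an instance of $\mathrm{PSP}_d$ in which $\max g=0$ if the outcome is 1, and $\max g=-1$ otherwise. The length $N_0$ of the instance satisfies*

$$\log N_0=O\Big(w+m\log B+(r-1)\frac Sw\log(BSr)\Big).$$

**Theorem 2.6** *Assume $H(\alpha)$. For all sufficiently large $N$ and all $1\le b\le\log N$, every circuit of size at most $N^b$ for $\mathrm{PSP}_d$ has depth $\Omega(D^\alpha)$, where*

$$D=b^{-d}\Big(\frac{\log N}{\log\log N}\Big)^{d+1}.$$

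For $\alpha=1$, Theorems 2.4 and 2.6 match up to a factor of $O((\log\log N)^{d+1})$. They do so for all sizes from a sufficiently large polynomial to $N^{\log N}$. Taking $b$ constant gives the following.

**Corollary 2.7**

*i. Under $H(1)$, $\mathrm{PSP}_d\in\mathrm{TC}^{d+1}\setminus\mathrm{TC}^d$ for every $d$.*

*ii. Under $H(\alpha)$, $\mathrm{PSP}_d\notin\mathrm{TC}^k$ whenever $k<\alpha(d+1)$. Consequently, if up to $d(N)$ parameters are allowed and $d(N)\to\infty$, however slowly, then the problem is not in NC.*

We need one more notion. A *program* is a sequence of instructions acting on a register $y\in\{1,\ldots,5\}$, which initially holds 1. An instruction names a Boolean variable and two maps of $\{1,\ldots,5\}$ to itself, and it applies to $y$ the map selected by the variable. The *result* is 0 if $y=1$ at the end, and 1 otherwise.

**Proposition 2.8** (Barrington [3], with the balancing of formulas from [19]) *A formula of size $B$ is equivalent to a program of length $B^{O(1)}$.*

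## 3 Concurrent hyperplane queries

In this section we prove Theorem 2.4. The algorithm follows the scheme of [11, 18]. We spend processors in order to answer all the hyperplane queries of $b$ consecutive phases at once.

The coefficients of a path are at most $2^N$ in absolute value. By Cramer's rule, if $g(\lambda)\ge0$ has a solution, then it has one in the box $\mathcal Q=[-d!\,2^{dN},d!\,2^{dN}]^d$.

We evaluate $g$ by repeated squaring. Let $A$ be a matrix whose entry $A_{uv}$ is a path from $u$ to $v$, or $\infty$. The initial matrix contains the edges and the empty paths. *Squaring $A$ at $x\in R^d$* replaces $A_{uv}$ by the sum $A_{uu'}+A_{u'v}$ that is smallest at $x$, where ties are broken by the index $u'$. After $L=\lceil\log N\rceil$ or more squarings at $x$, the source-sink entry is a shortest path at $x$.

The *comparisons* of $A$ are the differences between two finite candidates for the same entry. They are affine functions, and their signs at $x$ determine the result of the squaring. The *children* of $A$ are the results of squaring $A$ at the points of $\mathcal Q$.

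The children can be listed in constant depth and polynomial size. To see this, fix the signs of the comparisons and of the functions defining $\mathcal Q$. The points of $\mathcal Q$ with these signs, if there are any, form the relative interior of a polytope. This set contains the average of some $d+1$ or fewer vertices of the polytope, and each vertex solves $d$ of the corresponding equations. It therefore suffices to square $A$ at all such averages that lie in $\mathcal Q$.

The following algorithm receives a flat $F$. It either reports correctly that the answer to Problem 2.1 is yes, or returns at most $d+1$ source-sink paths that are not simultaneously nonnegative anywhere in $F\cap\mathcal Q$. It maintains a set $\mathcal C$ of source-sink paths, and we write

$$K=\{\lambda\in F\cap\mathcal Q:\ \pi(\lambda)\ge0\text{ for all }\pi\in\mathcal C\}.$$

Whenever $K$ is found to be empty, the algorithm stops and returns at most $d+1$ paths of $\mathcal C$ that certify this. Such paths exist by Helly's theorem.

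**Algorithm 3.1** [Search the flat $F$]

**Step 1.** Let $\mathcal C=\emptyset$, and let $A$ be the initial matrix.

**Step 2.** Repeat $\lceil L/b\rceil$ times:

i. List $A$, its descendants for $b-1$ generations, and all their comparisons.

ii. Concurrently, for each listed comparison $f$ that is not constant on $F$, search the flat $F\cap\{f=0\}$. If some call reports yes, report yes. Otherwise, add all the returned paths to $\mathcal C$.

iii. Find a point $x\in K$, and square $A$ at $x$ a total of $b$ times.

**Step 3.** Add the source-sink entry of $A$ to $\mathcal C$. If $K$ is still nonempty, report yes.

*Proof of Theorem 2.4:* After Step 2.ii, a listed comparison is either constant on $F$ or has no zero in $K$. Since $K$ is convex, the sign of each listed comparison is constant on $K$. By induction on the generation, all points of $K$ produce the same next $b$ matrices. The set $K$ only shrinks, so at the end of Step 2 the source-sink entry equals $g$ throughout $K$. Hence Step 3 is correct, and the call with $F=R^d$ solves the problem.

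A point of $K$, or a certificate that $K$ is empty, can be found in constant depth by trying all subsystems of constant size. Every equation that occurs comes from $\mathcal Q$, a path, or a difference of two paths, so all numbers have $O(N)$ bits. Let $D_j$ be the depth for flats of dimension $j$. Then

$$D_0=O(L),\qquad D_j\le\lceil L/b\rceil\,(D_{j-1}+O(b)),$$

and so $D_d=O(L(L/b)^d)$. Each call makes $N^{O(b)}$ recursive calls and uses $N^{O(b)}$ further wires. The recursion has $d$ levels, so the total size is $N^{O(b)}$. ∎

## 4 Employing checkpoints

We first isolate what the construction needs from a process.

**Definition 4.1** A *digit system* consists of integers $\xi_1,\ldots,\xi_M\in[0,2^w)$ and an outcome bit, all of which are functions of $z\in Z$. Digit $i$ has a *coordinate* $\chi(i)\in\{1,\ldots,d\}$ and a *rank* $\rho(i)\in\{1,\ldots,\ell\}$, which do not depend on $z$. We require programs as follows, each of which may also read the bits of $z$.

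i. If $i'<i$ and $\chi(i')=\chi(i)$, then each bit of $\xi_{i'}$ has a program of length at most $B_1$ that reads only digits $j$ with $j<i$ and $\rho(j)<\rho(i)$.

ii. If $i'\le i$, then each product of a bit of $\xi_i$ and a bit of $\xi_{i'}$ has a program of length at most $B_2$ that reads only digits $j<i$.

iii. The outcome has a program of length at most $B_2$ that may read all the digits.

The size of our graph will be exponential in $\ell$, but $M$ can be much larger than $\ell$.

**Proposition 4.2** *A rewindable $(S,mr^d,B)$-process yields a digit system with the same outcome and with*

$$M=c(r^d-1),\qquad\ell=cd(r-1),\qquad B_1=B^{O(1)},\qquad B_2=B^{O(m)},$$

*where $c=\lceil S/w\rceil$.*

*Proof:* Call $k_{mt}$ *checkpoint $t$*. Checkpoint 0 is part of $z$. For $1\le t<r^d$, pad checkpoint $t$ with zeros and cut it into $c$ digits, numbered $c(t-1)+u$ for $u=1,\ldots,c$.

Let $j\in\{1,\ldots,d\}$ be the largest integer such that $r^{j-1}$ divides $t$. Let $\nu(t)$ be the sum of the entries in the base-$r$ expansion of $t$. The $u$-th digit of checkpoint $t$ receives coordinate $j$ and rank $c(\nu(t)-1)+u$. This rank is at most $cd(r-1)$.

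To verify condition i, put $t^-=t-r^{j-1}$, so that $\nu(t^-)=\nu(t)-1$. Consider an earlier digit with the same coordinate. If it belongs to checkpoint $t$, then it has smaller rank and can be read directly. Otherwise, it belongs to a checkpoint $t'<t$ divisible by $r^{j-1}$, and so $t'\le t^-$. Its bits are obtained by rewinding from checkpoint $t^-$, all of whose digits have rank at most $c(\nu(t)-1)$. The formulas have size at most $B$.

For condition ii, every bit of a checkpoint $t'\le t$ has a formula of size at most $B^m$ in $z$ and checkpoint $t-1$. For $t'<t$ we rewind, and for $t'=t$ we compose $m$ forward steps. In the same way, the outcome has a formula of size at most $B^m$ in $z$ and checkpoint $r^d-1$. Proposition 2.8 converts all these formulas into programs. ∎

For example, let $d=2$ and $r=3$. Checkpoints $1,2,4,5,7,8$ go to the first coordinate, and checkpoints $3,6$ go to the second. Reading checkpoint 8 will require checkpoint 7, which requires 6, which requires 3. Checkpoints $1,2,4,5$ are recovered along the way by rewinding, without being read.

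## 5 The construction

Fix a digit system, and let $\xi_{i\beta}$ denote bit $\beta$ of $\xi_i$, for $0\le\beta<w$. Define

$$\Delta_i=2^{(w+1)(M-i)},\qquad\lambda^*_j=\sum_{i:\,\chi(i)=j}\xi_i\Delta_i,\qquad P_i=\sum_{i'<i:\,\chi(i')=\chi(i)}\xi_{i'}\Delta_{i'}.$$

The point $\lambda^*$ will be a maximizer of $g$. It is used only in the analysis. The number $P_i$ is the prefix that precedes digit $i$ in its coordinate. For an integer $p$, define the affine function of $\lambda$

$$\varphi_i(p)=\Delta_ip^2-2p\,(\lambda_{\chi(i)}-P_i).$$

**Proposition 5.1** *At $\lambda=\lambda^*$ we have $\varphi_i(p)-\varphi_i(\xi_i)\ge1$ for every integer $p\ne\xi_i$.*

*Proof:* We have $\lambda^*_{\chi(i)}-P_i=\Delta_i(\xi_i+\theta)$, where $0\le\theta\le(2^w-1)/(2^{w+1}-1)<1/2$. The difference equals $\Delta_i(p-\xi_i)(p-\xi_i-2\theta)$. It is positive, and it is an integer. ∎

We describe the graph by means of a nondeterministic machine. Its memory consists of a counter $\sigma\in\{0,\ldots,\ell2^w\}$, initially 0, and registers $y_1,\ldots,y_{\ell+1}\in\{1,\ldots,5\}$, initially 1. In one step the machine may choose an integer in $[0,2^w)$, update its memory, and *charge* an affine function of $\lambda$ to one of the *accounts* $1,\ldots,M+1$. A choice that would take $\sigma$ out of its range is forbidden.

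To read digit $i$, the machine guesses a value $p$ and pays $\varphi_i(p)$. The difficulty is the term $pP_i$. Computing $P_i$ requires nested reads, and there is no room to store a guess for every level of the nesting. The machine therefore adds all its guesses to the one counter, and cancels the contribution of the other levels by taking differences.

**Definition 5.2** The following three procedures call one another.

**Eval$(\Pi,\rho)$** runs a program $\Pi$ on the register $y_\rho$. It sets $y_\rho=1$ and goes through the instructions. An instruction that names a bit of $z$ is executed in one step. An instruction that names a bit $\xi_{j\beta}$ is handed to a call of Read$(j)$.

**Pass$(i,\kappa)$** does the following for each $i'<i$ with $\chi(i')=\chi(i)$ and each $\beta$. It calls Eval$(\Pi,\rho(i))$, where $\Pi$ is the program for $\xi_{i'\beta}$ from Definition 4.1.i. In one further step it charges $\kappa\sigma2^\beta\Delta_{i'}$ times the result to account $i$.

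**Read$(i)$** has five parts.

1. Call Pass$(i,-2)$.
2. Choose $p$, add it to $\sigma$, and charge $\Delta_ip^2-2p\lambda_{\chi(i)}$ to account $i$. In the same step, execute the caller's instruction on the caller's register, using the requested bit of $p$ in place of that bit of $\xi_i$.
3. Call Pass$(i,4)$.
4. Choose $q$, subtract it from $\sigma$, and charge $\Delta_iq^2-2q\lambda_{\chi(i)}$ to account $i$.
5. Call Pass$(i,-2)$.

A read nested inside Read$(i)$ has smaller index and smaller rank, so the recursion terminates. The sequence of calls and steps depends neither on $z$ nor on the choices.

Next, expand $\xi_i$ and $P_i$ in binary and use $\xi_{i\beta}=\xi_{i\beta}^2$. This gives an identity

$$\varphi_i(\xi_i)=\sum_{i'\le i}\ \sum_{\beta,\beta'}f_{ii'\beta\beta'}(\lambda)\,\xi_{i\beta}\,\xi_{i'\beta'},\tag{1}$$

in which the functions $f_{ii'\beta\beta'}$ are affine, have integer coefficients, and do not depend on $z$.

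**Algorithm 5.3** [The machine]

**Step 1.** For each $i=1,\ldots,M$ and each term of (1), call Eval$(\Pi,\ell+1)$, where $\Pi$ is the program for $\xi_{i\beta}\xi_{i'\beta'}$ from Definition 4.1.ii. Charge $-2n_if_{ii'\beta\beta'}(\lambda)$ times the result to account $i$. We call these charges the *refund* of digit $i$.

**Step 2.** Call Eval$(\Pi,\ell+1)$, where $\Pi$ is the program for the outcome. Charge the result minus 1 to account $M+1$.

Here $n_i$ is the total number of calls of Read$(i)$ in the algorithm. This number is well defined, because the sequence of calls does not depend on the amounts charged.

Let $J$ be an integer upper bound on the number of steps. Let $U\ge1$ be an integer upper bound on the absolute value of any single charge over the box $[0,2^{(w+1)M}]^d$, which contains $\lambda^*$. Give account $i$ the multiplier

$$W_i=(2JU)^{M+1-i}.$$

The graph has a vertex for each pair consisting of a time and a memory content. It has an edge for each permitted way of performing a step. If the step charges $f$ to account $i$, then the edge has weight $W_if$. A step without a charge gives weight 0. The source is the initial pair, and all the final pairs are joined to the sink by edges of weight 0. Source-sink paths thus correspond to runs of the machine.

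The only dependence on $z$ is in the steps that execute an instruction naming a bit of $z$. In such a step, the head of each edge depends on that one bit. Hence the map from $z$ to the graph is a projection.

## 6 Correctness

Fix $z\in Z$. A choice made in part 2 or part 4 of Read$(i)$ is a *choice for digit $i$*. It is *honest* if it equals $\xi_i$.

**Proposition 6.1** *Let $1\le i\le M+1$, and consider a run in which all choices for the digits $j<i$ are honest.*

*i. Every call of Eval whose program reads only digits $j<i$ obtains the correct result and restores $\sigma$.*

*ii. If $i\le M$, then the total of account $i$, as a function of $\lambda$, is*

$$\sum_p\big(\varphi_i(p)-\varphi_i(\xi_i)\big),$$

*where $p$ ranges over the $2n_i$ choices for digit $i$.*

*Proof:* Consider a call Eval$(\Pi,\rho)$ as in part i. All reads inside it, at any depth, concern digits $j<i$. Each of them adds $\xi_j$ to the counter and later subtracts it, so $\sigma$ is restored. These reads have ranks less than $\rho$. Hence $y_\rho$ is changed only by the instructions of $\Pi$, and each instruction receives the correct bit. This proves part i.

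For part ii, consider a call of Read$(i)$ that starts with counter value $\sigma$ and chooses $p$ and $q$. By part i, each of its passes restores the counter and charges $\kappa P_i$ times the counter value at the start of the pass. Together, the three passes charge

$$\big(-2\sigma+4(\sigma+p)-2(\sigma+p-q)\big)P_i=2(p+q)P_i.$$

Adding the charges of parts 2 and 4 gives $\varphi_i(p)+\varphi_i(q)$. The programs used in the refund of digit $i$ read only digits $j<i$. By part i and (1), the refund equals $-2n_i\varphi_i(\xi_i)$. No other step charges account $i$. ∎

**Proposition 6.2** *The function $g$ attains its maximum at $\lambda^*$, and this maximum equals the outcome minus 1.*

*Proof:* The run in which every choice is honest is permitted. Indeed, at each moment its counter is a sum of digits belonging to unfinished reads, and these reads have distinct ranks. By Proposition 6.1, the accounts $1,\ldots,M$ of this run vanish identically in $\lambda$, and account $M+1$ holds the outcome minus 1. The corresponding path therefore has *constant* weight $v\in\{-1,0\}$, equal to the outcome minus 1. It follows that $g(\lambda)\le v$ for all $\lambda$.

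Consider any other run, and let $i$ be the smallest index of a digit for which it makes a dishonest choice. Evaluate its weight at $\lambda^*$. By Proposition 6.1, the accounts $j<i$ are zero. By Propositions 5.1 and 6.1, account $i$ is at least 1. The remaining accounts receive at most $J$ charges, each of absolute value at most $U$. The weight is therefore at least

$$W_i-JUW_{i+1}=W_i/2>0\ge v.$$

Hence $g(\lambda^*)=v$. ∎

## 7 Complexity

*Proof of Theorem 2.5:* Apply the construction to the digit system of Proposition 4.2. By Proposition 6.2, it remains only to bound the length of the instance.

Let $J_\rho$ bound the number of steps in a read of rank at most $\rho$, with $J_0=1$. A pass evaluates at most $Mw$ programs, so a read of rank $\rho$ takes at most

$$2+3Mw\,(2+B_1J_{\rho-1})\le11MwB_1J_{\rho-1}$$

steps. Algorithm 5.3 evaluates at most $(Mw)^2+1$ programs at the top level. We can therefore take

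$$J=3\big((Mw)^2+1\big)\,B_2\,(11MwB_1)^\ell.$$

When $r=1$ we have $M=\ell=0$, and the last factor is read as 1. Note that the long programs, of length $B_2$, are never nested.

The graph has at most $(J+1)(\ell2^w+1)5^{\ell+1}+1$ vertices, each of out-degree at most $2^w$, and $5^\ell\le J$. We can take $\log U=O(wM+\log J)$, so every coefficient has $O((M+1)(wM+\log J))$ bits. Thus $\log N_0=O(w+\log J)$. Finally, Proposition 4.2 gives $\ell\le2d(r-1)S/w$ and $Mw\le2Sr^d$, so

$$\log J=O\Big(m\log B+(r-1)\frac Sw\log(BSr)\Big).\qquad∎$$

*Proof of Theorem 2.6:* Let $a,\delta$ be the constants of the hypothesis. We may assume $\delta\le1$. Write $L=\log N$. For a small constant $\gamma>0$, set

$$S=\Big\lceil\frac{bL}\delta\Big\rceil,\qquad w=\lfloor\gamma L\rfloor,\qquad m=\Big\lfloor\frac{\gamma L}{\log L}\Big\rfloor,\qquad r=\Big\lceil\frac{\gamma^2L}{b\log L}\Big\rceil,\qquad T=mr^d.$$

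Then $T=\Omega(D)$ and $T\le L^{d+1}\le S^{d+1}$. Take the $(S,T,S^a)$-process supplied by the hypothesis, and apply Theorem 2.5 with $B=S^a$.

We have $\log(BSr)=O(\log L)$, $S/w=O(b/\gamma)$, and $r-1\le\gamma^2L/(b\log L)$. For large $N$, each of the three terms in the bound on $\log N_0$ is therefore $O(\gamma L)$, with a constant independent of $\gamma$. Fix $\gamma$ so small that $N_0\le N$, and pad the instance to length $N$.

A circuit of size at most $N^b\le2^{\delta S}$ for $\mathrm{PSP}_d$, composed with the projection, computes the outcome. Its depth is therefore at least $\delta T^\alpha=\Omega(D^\alpha)$. ∎

**Remark 7.1** In this proof $M$ is polylogarithmic in $N$. The lower bound therefore holds even when every coefficient has only $(\log N)^{O(1)}$ bits, with an exponent depending on $d$.

## 8 Rewindable hash chains

We now describe a candidate for Hypothesis 2.3. It is a hash chain in which each state serves as a key for encrypting the earlier states. Let

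$$h:\{0,\ldots,T\}^2\times\{0,1\}^S\to\{0,1\}^S.$$

For a seed $k_0\in\{0,1\}^S$, define

$$k_{t+1}=h(t,t+1,k_t)\quad(0\le t<T),\qquad z_{tt'}=k_{t'}\oplus h(t,t',k_t)\quad(1\le t'<t\le T).\tag{2}$$

The input $z$ consists of $k_0$ and the table $(z_{tt'})$. If the bits of $h$ have formulas of size $B$, then this is a rewindable $(S,T,2B+2)$-process.

**Proposition 8.1** *Let $T\le2^{S/8}$, and choose $h$ uniformly at random. With probability tending to 1 as $S\to\infty$, no circuit of size at most $2^{S/4}$ and depth less than $T$ computes the outcome for all seeds. This holds even if the circuit has gates that evaluate $h$ and is chosen after $h$.*

*Proof:* We combine the usual round-by-round argument for hash chains (cf. [16]) with repeated trials to handle nonuniformity (cf. [10]). Fix a circuit. It makes at most $2^{S/4}$ queries to $h$, in at most $T-1$ rounds.

Suppose $h$ has been exposed on a set $E$ of at most $2^{S-4}$ points and is uniform elsewhere. A *trial* picks a seed with $(0,1,k_0)\notin E$, forms $z$, and runs the circuit. We claim that the answer is correct with probability at most $5/8$.

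Consider an ideal experiment in which $k_1,\ldots,k_T$ and the table entries are independent and uniform. Independently, let $h_0$ be a uniform function that agrees with the exposed values. Obtain $h_j$ from $h_0$ by overwriting the points used in (2) whose first argument is less than $j$, giving them the values that (2) requires. Thus $h_j$ depends only on $h_0,z,k_1,\ldots,k_j$.

Call the states *fresh* if none of the points used in (2) lies in $E$. In the ideal experiment this fails with probability at most $|E|2^{-S}\le1/16$. Each choice of fresh states and a table has the same probability in the trial as in the ideal experiment. Conditioned on such a choice, $h$ and $h_{T+1}$ have the same distribution.

In the ideal experiment, answer the queries of round $j$ using $h_j$. These queries are determined by $h_0,z,k_1,\ldots,k_{j-1}$. A query $(t,t',x)$ in round $j$ with $t\ge j$ therefore has $x=k_t$ with probability $2^{-S}$. Unless this happens for some query, the run coincides with the run that uses $h_{T+1}$ throughout. The output after $T-1$ rounds is independent of $k_T$. Hence, for large $S$, the trial succeeds with probability at most

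$$1/2+1/16+2^{S/4}2^{-S}\le5/8.$$

A trial exposes at most $2^{S/4}+T^2\le2^{S/4+1}$ points. For large $S$ we can therefore perform $u=\lfloor2^{S/2}\rfloor$ trials in succession while keeping $|E|\le2^{S-4}$. The circuit passes all of them with probability at most $(5/8)^u$. There are only $2^{O(S2^{S/4})}$ circuits, and a union bound completes the proof. ∎

**Remark 8.2** Proposition 8.1 shows that $H(1)$ holds relative to a random oracle. It does not prove $H(1)$, and our reduction needs actual formulas. Passing from a random $h$ to a concrete hash function with small formulas is the usual random oracle heuristic. Theorem 2.6 does not depend on this particular candidate.

## 9 Other parametric problems

Under $H(\alpha)$, the bound of Theorem 2.6 holds for each of the problems below. In every case the instance is a projection of $z$, and its length is polynomial in $N_0$. The increase in length is absorbed by decreasing $\gamma$. We write $G$ for the graph of Section 5.

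**Parametric minimum cycles.** The parametric minimum cycle and minimum cycle-mean problems were the original applications of the method [12]. Add to $G$ an edge of weight 0 from the sink to the source. The simple cycles now correspond to the source-sink paths. For both problems, with $d$ parameters, the optimum is nonnegative exactly when the outcome is 1.

**Zero cycles in periodic graphs.** Here the edges carry integer vectors, and the question is whether some nonempty closed walk has total weight zero. The problem is in NC in every fixed dimension [12]. Regard the weights of $G$ as vectors in dimension $d+1$, and add an edge from the sink to the source whose weight is the constant function 1. If the outcome is 0, then this edge and the honest path form a zero cycle. If the outcome is 1, then every nonempty closed walk has positive weight at $\lambda^*$, so there is no zero cycle. The bound therefore applies in dimension $d+1$.

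**Flows with side constraints.** Send one unit of flow from the source to the sink of $G$, without capacities. Use the constant terms of the weights as costs. For each $j$, require that the coefficients of $\lambda_j$, weighted by the flow, sum to zero. The honest path is feasible and has cost $g(\lambda^*)$. The cost of any feasible flow equals its weight at $\lambda^*$, which is at least $g(\lambda^*)$. So the minimum cost under these $d$ side constraints reveals the outcome.

**Difference constraints with additional variables.** Linear programs with two variables per inequality and $d$ unrestricted additional variables were considered in [11, Section 8]. For each edge $(u,v)$ of $G$ with weight $f$, write the inequality $x_v-x_u\le f(\lambda)$. Add the inequality $x_{\rm sink}-x_{\rm source}\ge0$. This system is feasible exactly when $g(\lambda)\ge0$ for some $\lambda$. The bound thus holds already when the two ordinary variables in each inequality have coefficients $1$ and $-1$.
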